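# Reflection of a nerve impulse by axonal swellings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations have indicated since the 1970s that an enlargement of an axon can send a nerve impulse back toward its origin. We prove that this happens in the FitzHugh–Nagumo cable equation with a variable radius and the same membrane everywhere. We assume that the recovery parameter satisfies $3/2\le\gamma<4$, that the threshold is sufficiently small, and that recovery is sufficiently slow. The cable is an infinite cylinder with two neighboring swellings of large area and small axial resistance. For an open interval of areas of the second swelling, the travelling pulse arrives from infinity, the axon repolarizes, and a second wave of excitation runs back through the whole upstream axon.

## I. Introduction

Neurons communicate by impulses that travel along axons, and the shape of an axon affects what becomes of them. This matters in disease, because focal swellings accompany neurodegeneration and brain injury [2]. For a tube of general shape, López-Sánchez and Romero [1] obtained the equation

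$$c_M\frac{\partial V}{\partial t}=\frac{1}{r_LP(s)}\frac{\partial}{\partial s}\Big(a(s)\frac{\partial V}{\partial s}\Big)-i_{ion},\tag{1}$$

where $s$ is arc length, $a$ is the cross-section area and $P$ is the membrane area per unit length. They found numerically that pronounced swellings lower the voltage of a passive cable, and left the active cable for future work.

In an active cable, a swelling may transmit an impulse, block it, or reflect it. Reflection was found in simulations by Goldstein and Rall [3], occurs in simulations of swollen axons [2], and has been recorded at axonal branch points [4]. Ermentrout and Rinzel [5] related it to an unstable periodic orbit, using a two-cell model and numerical experiments. This picture was developed numerically in [6,7]. The rigorous results known to us concern block and transmission [8–10]. We know of no earlier proof that geometry alone can reflect an impulse.

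The difficulty is that the membrane behind an impulse is refractory. A swelling must hold the excitation until that membrane has recovered, and the solution must be controlled throughout this long wait.

In this paper we prove that two swellings can reflect the FitzHugh–Nagumo pulse, for small threshold, slow recovery and $3/2\le\gamma<4$. The first swelling fires and recovers together with the axon. The area of the second is chosen so that it fires only at the end of this cycle. It then excites the first swelling again, which launches a backward wave. Delayed firing of a large cell is the mechanism studied in [5], and the delay used here is of canard type [11].

Section II describes the geometry, and Section III states the theorem. Section IV introduces the limit in which we work, and Section V collects general estimates. Section VI treats the two swellings, Section VII follows the reflected wave, and Section VIII is a summary.

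## II. Cable geometry

Consider a tube of smooth radius $R(s)\ge R_0$ around a curve of curvature $\kappa(s)$, with $\kappa R<1$. By [1],

$$a=\pi R^2,\qquad P=R\int_0^{2\pi}\sqrt{(1-\kappa R\cos\vartheta)^2+R'^2}\,d\vartheta\ \ge\ 2\pi R .$$

Let $a_0=\pi R_0^2$ and $P_0=2\pi R_0$, and let $\Lambda$ be the length constant of the cylinder of radius $R_0$. Define

$$dx=\frac{a_0}{a}\frac{ds}{\Lambda},\qquad m=\frac{aP}{a_0P_0}\ge1 .$$

Then $dx$ measures axial resistance and $m\,dx$ measures membrane area. Wherever $R\equiv R_0$ we have $m=1$, whatever the curvature and torsion.

A *swelling of area* $M$ is an interval $B$ of the $x$ axis such that

$$\int_Bm\,dx=M,\qquad |B|\le M^{-4}.$$

A cable has *type* $(d,M_1,M_2)$ if $m=1$ outside two swellings $B_1=[0,b]$ and $B_2=[b+d,b']$, of areas $M_1\le M_2$. A *family* consists of one such cable for each $M_2\in[M_1,\infty)$, with $b$, $b'$ and $m\in C^1$ depending continuously on $M_2$.

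Families exist for every $d>0$ and $M_1>1$. Take $\kappa=0$ and add to $R_0$ a multiple of a smooth bump of width $\Lambda M^{-4}$. Its resistance is at most $M^{-4}$. Its area increases continuously with its height from $M^{-4}$ to infinity, so exactly one height gives area $M$.

## III. Cable equation

With the FitzHugh–Nagumo current, the dimensionless form of (1) is

$$u_t=\frac{u_{xx}}{m(x)}+f(u)-w,\qquad w_t=\varepsilon(u-\gamma w),\qquad f(u)=u(1-u)(u-\theta).\tag{2}$$

We take $0<\theta<1/2$ and $3/2\le\gamma<4$, so the origin is the only equilibrium of the membrane. The rectangle $|u|\le2$, $|w|\le2/\gamma$ is invariant, and all our solutions lie in it. In particular $|w_t|\le4\varepsilon$.

We use the classical existence theorem for the fast pulse [12–14]. For $m\equiv1$ and small $\varepsilon$, there is a solution $(\Phi,\Psi)(x-ct)$ that vanishes at both ends. As $\varepsilon\to0$, the speed $c$ tends to $(1-2\theta)/\sqrt2$. The orbit tends to a loop, traversed once, with four pieces:

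- the front $Q(\xi)=(1+e^{\xi/\sqrt2})^{-1}$, at $w=0$;
- an arc of the right branch of $w=f(u)$;
- the back $\frac23(1+\theta)-Q$;
- an arc of the left branch, ending at the origin.

We normalize by $\Phi(0)=1/2$ on the front.

Solve (2) with data equal to the pulse at time $t=-D$. The limit as $D\to\infty$ is the *incoming solution*. We say that a point *fires* when $u\ge9/10$ there.

**Theorem.** *Let $3/2\le\gamma<4$. There is $d>0$ with the following property. Let $M_1$ be sufficiently large, let $0<\theta<\theta_0(\gamma,M_1)$, and let $0<\varepsilon<\varepsilon_0(\gamma,M_1,\theta)$. Then every cable of type $(d,M_1,M_2)$ has an incoming solution. Every family contains a nonempty open interval of values of $M_2$ for which this solution is reflected, in the sense that for some time $t_0$:*

*(a) every point $x\le0$ fires before $t_0$, and $u(x,t_0)<1/10$ for all $x\le0$;*

*(b) every point $x\le0$ fires again after $t_0$, and the first time $T(x)$ at which it does so satisfies*

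$$\frac{|x|}{10}-K\le T(x)\le\frac{|x|}{c_1}+K .$$

*Here $c_1>0$ is an absolute constant and $K$ does not depend on $x$.*

## IV. The limit of small threshold

Put $f_0(u)=u^2(1-u)$. This function has the symmetry

$$f_0(\tfrac23-u)=\tfrac4{27}-f_0(u).\tag{3}$$

In the slow time $\tau=\varepsilon t$, motion along the curve $w=f_0(u)$ obeys

$$d\tau=g(u)\,du,\qquad g(u)=\frac{2-3u}{1-\gamma u(1-u)} .$$

Define

$$\tau_1=-\int_{2/3}^1g,\qquad \tau_2=\tau_1+\int_{-1/3}^0g,\qquad \tau_3=\int_0^{2/3}g .$$

Let $\bar U(\tau)$ follow this motion from $1$ to $2/3$ on $[0,\tau_1)$ and from $-1/3$ to $0$ on $[\tau_1,\tau_2]$, and let it vanish otherwise. Put $\bar W=f_0(\bar U)$, which is Lipschitz. Thus $\tau_2$ is the duration of a full cycle of excitation and recovery, while $\tau_3$ is the time needed to climb the unstable middle branch.

**Lemma 1.** *We have $\tau_3>\tau_2$.*

*Proof.* The difference is $\int_0^1g-\int_{-1/3}^0g$. By symmetry about $u=1/2$ and Jensen's inequality,

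$$\int_0^1g=\frac12\int_0^1\frac{du}{1-\gamma u(1-u)}\ge\frac1{2(1-\gamma/6)}\ge\frac23 .$$

On the other hand,

$$\int_{-1/3}^0g\le\int_0^{1/3}\frac{\frac32(1+2u)+\frac12}{1+\frac32u(1+u)}\,du\le\ln\frac53+\frac13\ln\frac32<0.65.\qquad\square$$

Let $G:[0,4/27]\to[0,2/3]$ be the inverse of $f_0$. By Lemma 1 we can fix $W_*<4/27$, and then $0<\Delta\le1/10$, so that

$$\int_0^{W_*}\frac{dW}{G(W)-\gamma W}>\tau_2,\qquad f_0>W_*\ \text{ on }[\tfrac23-\Delta,\tfrac23+\Delta].\tag{4}$$

The distance $d\le1/2$ will be fixed in terms of $\Delta$ in Section VI A.

Write $k_i=1/(dM_i)$ and $k=k_1$. If the theorem were false, it would fail along a sequence of parameters with

$$k\to0,\qquad\theta\le k^2,\qquad\varepsilon\le k^3,$$

where each $\varepsilon$ may be taken as small as we please in terms of $\theta$. We fix such a sequence and prove the conclusion for all its late terms. Every assertion below refers to late terms. **Constants and $o(1)$ terms are uniform over the cables of type $(d,M_1,M_2)$, $M_2\ge M_1$.**

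Taking each $\varepsilon$ small enough, we obtain the following properties of the pulse.

* **(P1)** We have $c\to c_0=1/\sqrt2$. For some $\xi_b\to-\infty$, we have $\Phi\to Q$ and $\Phi(\xi_b+\cdot)\to\frac23-Q$ locally uniformly.
* **(P2)** For each $\delta>0$, $f'(\Phi)\le\delta$ outside intervals of fixed length around $0$ and $\xi_b$.
* **(P3)** $\Psi(-c\tau/\varepsilon)\to\bar W(\tau)$ uniformly. Also $\Phi(-c\tau/\varepsilon)\to\bar U(\tau)$ uniformly outside any neighborhood of $\{0,\tau_1\}$.
* **(P4)** $|\Phi|+|\Phi''|+|\Psi|/\varepsilon\le Ce^{-\xi/2}$ for $\xi\ge0$.

The first three follow from convergence to the loop and from $c\Psi'=-\varepsilon(\Phi-\gamma\Psi)$. The last follows from the same equation and the fact that the leading edge lies on a one-dimensional strong stable manifold, whose eigenvalue tends to $-c_0$.

## V. General properties

### A. Comparison with the pulse

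Put $v=u-\Phi$ and $z=w-\Psi$, with the pulse evaluated at $x-ct$. Then

$$\mathcal Lv=S-z,\qquad z_t=\varepsilon(v-\gamma z),\qquad \mathcal L=\partial_t-m^{-1}\partial_x^2-q,$$

where $S=(m^{-1}-1)\Phi''$ and $q=(f(u)-f(\Phi))/(u-\Phi)$. Note that $|v|\le4$, $q\le1/3$ and $q\le f'(\Phi)+C|v|$.

A positive function $H$ is a *barrier* from time $t'$ if

$$\mathcal LH\ge|S|+|z(\cdot,t')|+\varepsilon\int_{t'}^tH .\tag{5}$$

If a barrier dominates $|v|$ on the parabolic boundary of a region, then inside the region

$$|v|\le H,\qquad |z|\le|z(\cdot,t')|+\varepsilon\int_{t'}^tH .$$

This is the maximum principle for cooperative systems. By uniform continuity in time, it suffices to check (5) where $|v|\le H+\sigma/2$, for any fixed $\sigma>0$. All our barriers are comparable to functions growing exponentially in $t$, so the last term of (5) is $O(\varepsilon H)$.

The next lemma uses the derivative of the front, in the spirit of Fife and McLeod [15].

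**Lemma 2.** *Let $0<\mu\le1/10$. There are constants $A,\sigma>0$ depending only on $\mu$, and a function $\varphi\ge1$ with $\|\varphi\|_{C^2}\le A$, such that*

$$E_\mu=e^{\mu x+2\mu^2t}\varphi(x-ct)$$

*satisfies $\mathcal LE_\mu\ge\frac12\mu^2E_\mu$ wherever $m=1$ and $|v|\le\sigma$. Moreover $\varphi-1$ and its first two derivatives tend to zero at $+\infty$, uniformly along the sequence.*

*Proof.* The positive function $p=-e^{-\mu\xi}Q'$ decays exponentially at both ends. Differentiating $Q''+c_0Q'+f_0(Q)=0$ gives

$$p''+(c_0+2\mu)p'+f_0'(Q)p=-(\mu^2+c_0\mu)p .$$

Choose $A_0$ so that $A_0(\mu^2+c_0\mu)p-f_0'(Q)\ge-\mu^2/8$ on $\mathbb R$, and put $\varphi=1+A_0p(\xi)+A_0p(\xi-\xi_b)$. Then

$$\mathcal N:=-\varphi''-(c+2\mu)\varphi'-f'(\Phi)\varphi\ge-\tfrac14\mu^2\varphi .$$

Far from $0$ and $\xi_b$ this follows from (P2) and the decay of $p$. Near these points it follows from (P1), because $f_0'(\frac23-Q)=f_0'(Q)$. Finally,

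$$\mathcal LE_\mu=\big(\mu^2+\mathcal N/\varphi+f'(\Phi)-q\big)E_\mu .$$

Choose $\sigma$ so that $f'\le f'(\Phi)+\mu^2/4$ within distance $\sigma$ of $\Phi$. $\square$

**Lemma 3.** *The incoming solution exists, and $v,z\to0$ uniformly as $t\to-\infty$. In a family it depends continuously on $M_2$, uniformly for $t$ bounded above. Furthermore,*

$$|v|\le Ce^{x/10+\max(t,0)}\quad(x\le0),\qquad |z|\le C\varepsilon e^{\min(x,0)/10}\quad(t\le0).\tag{6}$$

*Proof.* Take $\mu=1/10$ and a large constant $T_0$. For $t\le-T_0$ put

$$H=\frac{\sigma}{4A}\,e^{\mu\min(x,1)+3\mu^2(t+T_0)}\varphi(x-ct)<\frac\sigma2 .$$

Where $|v|\le\sigma$ we have $\mathcal LH\ge\frac32\mu^2H$. For $x<0$ this follows from Lemma 2. For $x\ge0$ it follows directly, because $m\ge1$, $\varphi$ is close to $1$ in $C^2$, and $q\le\mu^2/3$. The concave corner at $x=1$ is admissible in a supersolution.

By (P4), $|S|\le\mu^2H$ when $T_0$ is large. Hence the solution started at $-D$ satisfies $|v|\le H$ and $|z|\le C\varepsilon H$ on $[-D,-T_0]$.

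The difference between the solutions started at $-D$ and at an earlier time solves a system of the same form with $S=0$. For this system, $2e^{-\mu^2(t+D)}H$ is a barrier from time $-D$. The solutions therefore converge as $D\to\infty$, uniformly in the geometry. Continuous dependence on bounded time intervals now gives existence and continuity.

For $t\ge-T_0$, the barrier $Ce^{\mu\min(x,1)+t}$ completes the proof of (6). $\square$

### B. Screening

We say that the solution is *screened beyond* $\zeta>0$ on a set of slow times if there is a fixed $\alpha>0$ such that, at those times,

$$|v|+|z|\le e^{\alpha x}\qquad\text{for }x\le-\zeta/\varepsilon .$$

**Lemma 4.** *Suppose the solution is screened beyond $\zeta$ at $\tau'\ge0$. Let $\tau''>\tau'$, $\nu>0$ and $\zeta'>\zeta+2\nu(\tau''-\tau')$. Suppose that $q\le\nu^2/2$ in the strip*

$$-\zeta'\le\varepsilon x\le-\zeta,\qquad\tau'\le\varepsilon t\le\tau''.$$

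*Then the solution is screened beyond $\zeta'$ on $[\tau',\tau'']$. The hypothesis on $q$ always holds for $\nu=1$.*

*Proof.* Let $t'=\tau'/\varepsilon$ and $N=4\exp[\nu(x+\zeta/\varepsilon)+2\nu^2(t-t')]$. In the strip, $\mathcal LN\ge\nu^2N/2$. After decreasing $\alpha$, we have $N\le4e^{\alpha x}$ to the left of the strip.

Choose $\mu\le\min(\alpha/2,1/10)$ with $2\mu^2\tau''\le\alpha\zeta/8$, and put $F=e^{-\alpha\zeta/(4\varepsilon)}E_\mu$. For $x\le-\zeta/\varepsilon$ and the times considered,

$$e^{\alpha x}=o(F),\qquad F=o(e^{\mu x}).$$

Thus $N+F\ge|v|$ on the parabolic boundary of this region, and $|z(\cdot,t')|=o(F)$. We check (5) where $|v|\le N+F+\sigma/2$.

- To the left of the strip, $|v|\le\sigma$. Lemma 2 applies to $F$, and $\mathcal LN=o(F)$.
- In the strip, if $|v|\le\sigma$, both $\mathcal LN\ge\nu^2N/2$ and $\mathcal LF\ge\mu^2F/2$.
- In the strip, if $|v|>\sigma$, then $N\ge\sigma/4$. Hence $F$ and $\mathcal LF$ are $o(N)$.

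In each case $\mathcal L(N+F)$ exceeds a fixed positive multiple of $N+F$. So $N+F$ is a barrier, and $|v|+|z|\le e^{\mu x}$ to the left of the strip. $\square$

### C. Moving excited regions

We use compactly supported subsolutions, as in [16]. Fix a small $\beta>0$ and solve

$$\phi''+f_0(\phi)=3\beta,\qquad\phi(0)=0.95,\qquad\phi'(0)=0 .$$

For small $\beta$, the integral $\int_y^{0.95}(f_0-3\beta)$ is positive for $-3\le y<0.95$. Hence $\phi$ is even and decreases to $-3$ at two points $\pm L$. Put $c_1=\beta/\max_{[-L,L]}|\phi'|$. These are absolute constants.

**Lemma 5.** *Let $|\dot X|\le c_1$ on a time interval. Suppose that $w\le\beta$ in the window $\{x\le0:|x-X(t)|\le L\}$, and that $u(0,t)>0.95$ whenever $|X(t)|<L$. If $u>\phi(x-X(t))$ in the window initially, this remains true. The same holds for the pair $(\frac23-u,\frac4{27}-w)$.*

*Proof.* A first contact cannot occur on the boundary of the window. At an interior first contact we would have

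$$0\ge\partial_t\big(u-\phi(x-X)\big)\ge\phi''+f(\phi)-w-c_1|\phi'|\ge\beta-o(1),$$

which is impossible. The last assertion follows in the same way from (3). $\square$

## VI. Cable with two swellings

### A. Equations for the swellings

Let $\psi_1$ equal $1$ on $B_1$ and decrease linearly to zero at $-L$ and at $b+d$. Let $\psi_2$ equal $1$ on $B_2$ and decrease linearly to zero at $b$ and at $b'+L$. Define

$$U_i=\frac1{M_i}\int u\,\psi_im\,dx,\qquad W_i=\frac1{M_i}\int w\,\psi_im\,dx .$$

We first show that $u$ is nearly constant on each swelling. Let $\chi$ be a cutoff supported within distance $d/2$ of $B_i$. Multiplying (2) by $m\chi^2u$ bounds the integral of $\chi^2u_x^2$ over any unit time interval by $C(d)M_i$. Multiplying by $m\chi^2u_t$ and using $m\ge1$ gives

$$\frac{d}{dt}\int\chi^2u_x^2\,dx\le C\int\chi'^2u_x^2\,dx+CM_i .$$

With two nested cutoffs we obtain $\int_{B_i}u_x^2\le C(d)M_i$ at all times. Since $|B_i|\le M_i^{-4}$, the oscillation of $u$ on $B_i$ is at most $1/M_i$. Therefore

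$$|u-U_i|\le C/M_i\quad\text{on }B_i,\tag{7}$$

with an absolute constant $C$.

Testing (2) with $m\psi_1$ gives

$$M_1\dot U_1=\frac{u(-L)-u(0)}L+\frac{u(b+d)-u(b)}d+\int f(u)\psi_1m\,dx-M_1W_1,\tag{8}$$

and similarly for $\psi_2$. By (7), for $\{i,j\}=\{1,2\}$,

$$\dot U_i=f(U_i)-W_i+k_i(U_j-U_i+r_i),\qquad\dot W_i=\varepsilon(U_i-\gamma W_i),\tag{9}$$

where $|r_i|\le Cd+o(1)$ with $C$ absolute. **We now fix $d$ so that $|r_i|\le\Delta/4$.**

The quantities $U_i,W_i$ vanish as $t\to-\infty$. By (6) and (P4),

$$|W_i|\le C\varepsilon\big(1+\max(t,0)\big).\tag{10}$$

### B. The first swelling

**Lemma 6.** *$U_1$ reaches $0.97$ by a time $O(1/k)$, and then stays above $0.96$ for a fixed positive slow time. Moreover $U_1(\tau/\varepsilon)\to\bar U(\tau)$ locally uniformly on $(0,\tau_1)\cup(\tau_1,\tau_2)$, and $W_1(\tau/\varepsilon)\to\bar W(\tau)$ uniformly on $[0,\tau_2]$.*

*Proof.* Consider times $t\le C/k$, so that $W_i=O(k^2)$. Since $f(y)\ge y^2$ for $y\le0$, equation (9) gives $U_i\ge-o(1)$. By (6) and (P3), $w\ge-o(1)$ everywhere. Comparison with spatially constant functions, starting from $t=-\infty$, gives $u\le1+o(1)$. Hence $f(u)\ge-o(1)$.

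By (6) and (P1), at $t=0$ we have $u>0.95$ on a fixed interval of length $2L$ in $x<0$. Lemma 5 moves its center to $-L$ and keeps it there. After a bounded time, therefore, $u(-L,t)>0.95$.

Insert these bounds in (8), using (7) and $|f'(y)|\le C(|y|+\theta)$. We get

$$M_1\dot U_1\ge\frac{0.95}L+M_1f_0(U_1)-C(d)|U_1|-o(1).$$

For $U_1\le0.97$ we have $f_0(U_1)\ge0.03\,U_1^2$, so the right side exceeds $1/(2L)$. Thus $U_1$ reaches $0.97$ in time $O(M_1)$.

From then on we use $\dot U_1=f_0(U_1)-W_1+o(1)$. Away from the folds, this equation drives the orbit into any fixed narrow strip around an outer branch and keeps it there. Integrating the equation for $W_1$ gives the convergence for $\tau<\tau_1$.

To pass the upper fold, fix a small $\delta$ and start when $W_1=\frac4{27}-\delta$. While $U_1\ge\frac23-3\sqrt\delta$, the variable $W_1$ increases at a definite rate in slow time, because $\frac23>\frac{4\gamma}{27}$. This lasts a slow time at most $C\delta$, since $\dot U_1\le-\delta/2$ once $W_1\ge\frac4{27}+\delta$. After $U_1$ reaches $\frac23-3\sqrt\delta$, we have $\dot U_1\le-\delta$ until the orbit is near the left branch. Letting $\delta\to0$ and repeating the strip argument finishes the proof. $\square$

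### C. Recovery of the axon

**Lemma 7.** *At every $\tau\in[0,\tau_2]$, the solution is screened beyond every $\zeta>0$, and $\sup_{x\le0}|z|\to0$. If $\tau\notin\{0,\tau_1,\tau_2\}$, then also $\sup_{x\le0}|v|\to0$.*

*Proof.* Call $\tau$ regular if the assertion holds there. By (6), $\tau=0$ is regular.

Let $\tau'\in[0,\tau_1)$ be regular. Choose $u_0\in(2/3,0.9]$ with $u_0<\bar U(\tau')$. Then $f_0(u_0)>\bar W(\tau')$, and $f'\le-\lambda<0$ on $[u_0,\infty)$ for a fixed $\lambda$. For small $h\le\lambda/2$ and $0<\delta<h/2$, put

$$\Pi=\{-3h\le\varepsilon x\le0,\ \tau'\le\varepsilon t\le\tau'+h\},\qquad\Pi_\delta=\Pi\cap\{\varepsilon t\ge\tau'+\delta\}.$$

In $\Pi$ we have $|w-\bar W(\tau')|\le Ch$, so the constant $u_0$ is a subsolution when $h$ is small. On the left side of $\Pi$, $v\to0$ by Lemma 4 with $\nu=1$. On the right side of $\Pi_\delta$, $v\to0$ by Lemma 6 and (7). By (P3), $\Phi$ exceeds $u_0$ by a fixed amount in $\Pi_\delta$. If $\tau'>0$, the last two statements hold for all of $\Pi$.

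We claim that $u\ge u_0$ in $\Pi_\delta$. For $\tau'>0$ the inequality holds on the parabolic boundary of $\Pi$, which proves the claim.

For $\tau'=0$ we must check it on the bottom of $\Pi_\delta$. At $t=0$ we have $u>0.95$ for $-4h\le\varepsilon x\le-\zeta$, for every $\zeta>0$. Given $x_1\in[-3h/\varepsilon,0]$, apply Lemma 5 with $X$ held at $\min(x_1,-c_1\delta/(2\varepsilon))$ until slow time $\delta/2$, and then moved to $x_1$ by slow time $\delta$. The conditions on $w$ and $u(0,t)$ hold for small $h$, the latter by Lemma 6. This proves the claim.

Consequently $q\le-\lambda$ in $\Pi_\delta$. Let $Z=\sup_{\Pi_\delta}|z|$ and $t_\delta=(\tau'+\delta)/\varepsilon$. The maximum principle and the equation for $z$ give

$$|v|\le4e^{-\lambda(t-t_\delta)}+\frac Z\lambda+o(1),\qquad Z\le4\delta+\frac{hZ}\lambda+o(1).$$

Hence $Z\le8\delta+o(1)$.

Lemma 4 with $\nu=1$ gives screening beyond $3\delta$ at $\tau'+\delta$. With $\nu=\delta/(4h)$ it then gives screening beyond $4\delta$ until $\tau'+h$. Since $\delta$ is arbitrary, every time in $(\tau',\tau'+h]$ is regular.

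The step $h$ is uniform on compact subsets of $[0,\tau_1)$, so all these times are regular. So is $\tau_1$, by Lemma 4 with $\nu=1$ and the bound $|z_t|\le C\varepsilon$.

The argument for $[\tau_1,\tau_2]$ is the same, applied to $(\frac23-u,\frac4{27}-w)$, with $\tau_1$ in the role of $0$. It uses (3) for the voltage, and only the bounds $|w_t|\le4\varepsilon$ and $|z|_t\le\varepsilon|v|$ for the recovery variable. $\square$

Put $t_0=(\tau_1+\tau_2)/(2\varepsilon)$. Part (a) of the theorem now follows. Points far upstream fire as the front passes, by (6). The remaining bounded set of points fires by Lemma 7 at a small $\tau>0$. At $t_0$, Lemma 7 and (P3) give $u\le o(1)$ on $x\le0$.

### D. Delayed firing of the second swelling

Let $t_R$ be the first time after $t_0$ at which $W_1=2k/3$. At this time the first swelling is ready to fire again. Let $t_J$ be the first time at which $U_2=\frac23-\Delta$. Either time may be infinite. Put $t_*=\min(t_R,t_J)$. By Lemma 6, $\varepsilon t_R\ge\tau_2-o(1)$.

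**Lemma 8.** *We have $\varepsilon t_*\le\tau_2+o(1)$ and $W_2(t_*)\le W_*$. If $t_*=t_R$, then $\dot W_1(t_*)<0$. If $t_*=t_J$, then $\dot U_2(t_*)>0$.*

*Proof.* Let $\eta=\Delta/4$. If $t_*\ge t_0$, we claim that $U_1<-\eta\sqrt{W_1}$ on $[t_0,t_*]$. This holds at $t_0$, because $\bar U^2\ge\frac34\bar W$ on the left branch. While it holds, $W_1$ decreases and $-\eta\sqrt{W_1}$ increases. At a first contact, $2k/3\le W_1\le1$, and (9) gives

$$\dot U_1\le-(1-2\eta^2)\tfrac23k+k\big(\tfrac23-\Delta+\eta+\tfrac14\Delta\big)+Ck^2<0,$$

which is impossible. Thus $\dot W_1\le-\varepsilon\eta\sqrt{W_1}$ on $[t_0,t_*]$. Since $W_1(\tau_2/\varepsilon)=o(1)$, we obtain $\varepsilon t_*\le\tau_2+o(1)$ and the assertion about $\dot W_1$.

By (4), there is a small $\delta>0$ such that

$$\int_0^{W_*-\delta}\frac{dW}{G(W+\delta)-\gamma W}>\tau_2+\delta .\tag{11}$$

Suppose $W_2$ reaches $W_*$ at a time $t'\le t_*$. At every earlier time with $0\le W_2\le W_*-\delta$, we must have $U_2\le G(W_2+\delta)$. Otherwise $f_0(U_2)-W_2>\delta$. Since $f_0$ increases on $[0,2/3]$, the variable $U_2$ would then reach $\frac23-\Delta$ within time $2/\delta$. This would happen before $W_2$ reaches $W_*$, contrary to $t'\le t_J$.

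Hence $\dot W_2\le\varepsilon(G(W_2+\delta)-\gamma W_2)$ at those times. By (10) and (11), $\varepsilon t'\ge\tau_2+\delta-o(1)$, a contradiction. So $W_2(t_*)\le W_*$. If $t_*=t_J$, then (4) and (9) give $\dot U_2(t_*)>0$. $\square$

**Lemma 9.** *Every family contains a cable with $t_J=t_R$.*

*Proof.* By Lemmas 3 and 8, the sets $\{t_J<t_R\}$ and $\{t_R<t_J\}$ are open in $[M_1,\infty)$. By connectedness it suffices to show that both are nonempty.

Let $M_2=M_1$. After the first swelling fires, (9) and (10) give $\dot U_2\ge k/5$ as long as $U_2\le\frac23-\Delta$ and $t=O(1/k)$. Hence $t_J\le C/k<t_R$.

Now fix the other parameters and let $M_2\to\infty$. Put $\mathcal E=U_2^2+W_2^2/\varepsilon$. While $|U_2|\le\theta/2$, equation (9) gives

$$\dot{\mathcal E}\le-\min(\theta/2,2\gamma\varepsilon)\,\mathcal E+Ck_2 .$$

Since $\mathcal E(-\infty)=0$, for small $k_2$ we have $\mathcal E<\theta^2/4$ at all times. Hence $t_J=\infty$, while $t_R$ is finite by Lemma 8. $\square$

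Take the cable of Lemma 9, for which $\varepsilon t_*\to\tau_2$. During any time $O(1/k)$ after $t_*$,

$$W_2\le W_*+o(1),\qquad W_1\le\tfrac23k+O(k^2).$$

By (4), $U_2$ rises above $\frac23+\Delta$ in bounded time and stays there during this period. Then, whenever $U_1\le0.97$,

$$\dot U_1\ge f_0(U_1)-kU_1+\tfrac34k\Delta-O(k^2)\ge\tfrac12k\Delta .$$

So the first swelling fires again. By (7), there is $t_2=t_*+O(1/k)$ such that

$$u(0,t)>0.95\qquad\text{for }t_2-2L/c_1\le t\le t_2 .\tag{12}$$

By continuity, (12) holds with the same $t_2$ on an open interval of values of $M_2$. We show that all these cables reflect.

## VII. The reflected wave

By Lemma 7 and (P3), $w=o(1)$ on $x\le0$ at the times in (12). Apply Lemma 5 with $X$ moving from $L$ to $-L$. Every point of $[-L,0]$ fires, and

$$u(x,t_2)>\phi(x+L)\qquad\text{for }-2L\le x\le0 .$$

It remains to carry this excited region to $-\infty$. Activity ahead of it could make the membrane refractory, so we bound its distance from the leading edge of the disturbance. The idea comes from bounded-width arguments for scalar equations [17].

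Put $\zeta=\beta c_1/30$. By Lemmas 7 and 4, the solution is screened beyond $\zeta$ at time $t_2$, with some exponent $\alpha$. Also $\sup_{x\le0}|z(x,t_2)|=o(1)$, and $\Phi,\Psi=o(1)$ uniformly for $x\le0$, $t\ge t_2$. Set

$$\mu=\min(\alpha/2,\ c_1/2,\ 1/10),\qquad\eta=\mu^2/8 .$$

**Ignition.** We use the hair-trigger theorem [16]: a nonzero solution of $u_t=u_{xx}+u^2(1-u)$ on the line, with values in $[0,1]$, tends to $1$ locally uniformly.

A bounded solution of this equation defined for all times takes values in $[0,1]$ and has a universal gradient bound. If $u(0,0)\ge\eta$, it therefore dominates the solution starting from $(\eta-C|x|)_+$. Hence there is $T_1$, depending only on $\eta$, such that $u(\cdot,T_1)>0.96$ on $[-L,L]$.

**The leading edge.** Start with $Y(t_2)=-\zeta/\varepsilon$. Move $Y$ to the left at speed $2\mu$ until the first time $t'$ at which $u(x',t')\ge\eta$ for some $x'\le Y(t')$. Then move it at speed $1/\mu$ during $[t',t'+T_1]$, and repeat. This defines $Y$ for all $t\ge t_2$.

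On $x\le Y(t)$ we have $q\le3\eta<\mu^2/2$ during the slow phases, and always $q\le1/3$. Thus $4e^{\mu(x-Y)}$ is a barrier there. For $x\ge Y$ it exceeds $|v|$ trivially. Integrating the equation for $z$, we obtain

$$|v|\le4e^{\mu(x-Y(t))},\qquad|z|\le o(1)\,e^{\mu(x-Y(t))}\qquad(x\le0,\ t\ge t_2).\tag{13}$$

At the start of a fast phase, (13) gives $x'\ge Y(t')-C$. Together with $|w_t|\le4\varepsilon$, it also gives $w=o(1)$ on every bounded neighborhood of $(x',t')$. Since $x'\le-\zeta/\varepsilon$, any sequence of translates of $u$ centered at such points has a subsequence converging to a solution of the limit equation above. It follows that, for all fast phases,

$$u(x,t'+T_1)>0.95\qquad\text{for }|x-x'|\le L .\tag{14}$$

**The excited region.** Start with $X(t_2)=-L$ and move $X$ to the left at speed $c_1$. At the end of each fast phase, replace $X$ by $\min(X,x')$.

The gap $X-Y$ does not increase during slow phases. It increases by at most $T_1/\mu$ during a fast phase, and it is at most $T_1/\mu$ after the replacement. Therefore $X-Y\le2\zeta/\varepsilon$ at all times.

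Consider a point $x\le X(t)+L$. If $x\le Y(t)$, then $w(x,t)=o(1)$ by (13). Otherwise $w(x,\cdot)$ was $o(1)$ when $Y$ passed $x$, or at $t_2$ if $x>Y(t_2)$. By the bound on the gap, this was at most $3\zeta/(c_1\varepsilon)$ earlier. Hence

$$w(x,t)\le12\zeta/c_1+o(1)<\beta/2\qquad\text{for }x\le X(t)+L .$$

Lemma 5 and (14) now give $u>\phi(x-X(t))$ in the window around $X(t)$, for all $t\ge t_2$.

If $X$ jumps over a point, continue the previous path at speed $c_1$. It reaches that point within time $3\zeta/(c_1\varepsilon)$, during which $w<\beta$ in its window. Thus every $x\le-L$ fires between $t_2$ and $t_2+|x|/c_1$. This is the upper bound in (b).

Finally, $\Phi\le o(1)$ for $x\le0$ and $t\ge t_0$. By (6), firing at such a point requires $Ce^{x/10+t}\ge1/2$. This gives the lower bound in (b) and completes the proof of the theorem. $\blacksquare$

## VIII. Summary

We proved that the geometry of an unbranched cable can reflect the FitzHugh–Nagumo pulse, with no change in the membrane. The result holds for two neighboring swellings of large area and small resistance, when $3/2\le\gamma<4$, the threshold is small and recovery is slow. The reflecting cables lie between those in which the second swelling fires promptly and those in which it never fires. The proof rests on the inequality $\tau_3>\tau_2$, which allows a swelling to postpone firing for longer than a full cycle of the axon.

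The bounds $\theta_0$ and $\varepsilon_0$ are not explicit, and we expect the reflecting interval to be very narrow. We proved that the backward wave excites every upstream point, but not that its profile converges to the mirror image of the pulse. Reflection by a single enlargement, and the multiple echoes computed in [5], are not covered.
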